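# A nestable closed-form Archimedean copula for full-range tail dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The FRA1 copula of Hua (2026) has a closed-form density and two parameters, each of which moves one tail monotonically through the full range of dependence. We show that this monotonicity does not extend to the whole distribution: FRA1 is not ordered by concordance, and a member with a stronger tail cannot always be nested inside a weaker one. We then construct a two-parameter Archimedean family with the same tail orders and tail dependence coefficients as FRA1, an elementary generator and an elementary inverse generator. It is ordered by concordance in both parameters, and its members can be nested on any tree, in any dimension, exactly when neither parameter decreases from the root to the leaves. No family of completely monotone generators allows more patterns of pairwise tail strength. If such generators produce a nested copula whose pairwise tail orders and coefficients exist, with coefficients below one, then the new family reproduces all these values on the same tree, with a closed-form density.

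## 1. Introduction

A full-range copula family contains both asymptotic dependence and asymptotic independence, so the type of tail need not be chosen before fitting. The GGEE copula (Hua, 2017) and the PPPP copula (Su and Hua, 2017) have this property in both tails. Hua (2026) obtained it together with a closed-form density in the Archimedean FRA1 copula, whose parameters $\eta$ and $\theta$ govern the lower and the upper tail. Each tail becomes stronger as its parameter grows. Hua observed numerically, however, that Spearman's rho need not increase. We ask how far the monotonicity can be strengthened without losing the full range or the closed forms.

One strengthening is the concordance order. A more demanding one is the nesting condition of Joe (1997) and McNeil (2008), which allows one copula to be substituted into another to form a hierarchical model. For several classical one-parameter families, this condition is an inequality between parameters. Less is known for two parameters. Górecki, Hofert and Okhrin (2021) nest outer power families, including BB1, when the parent has no outer power or when parent and child share the same base generator. Hering, Hofert, Mai and Scherer (2010) obtain a child by composing the parent with a Bernstein function. That child generally leaves the parent's family, and the formulas grow with the depth of the tree. For general parametric generators, enforcing the condition during estimation is a semi-infinite program (Yang and Li, 2026). We know of no earlier full-range family that can be nested whenever its tails are ordered.

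We construct such a family and call it the *nestable full-range* (NFR) copula. It has the following properties.

1. **Full range.** Its tail orders and coefficients equal those of FRA1 at every $(\eta,\theta)\in[-1,1)^2$, and $(-1,-1)$ gives independence.
2. **Closed form.** Its distribution function (CDF), density, $h$-function and Blomqvist's beta are elementary.
3. **Concordance.** It increases pointwise in both parameters, and Kendall's tau and Spearman's rho increase strictly.
4. **Nesting.** A nested construction from this family is a copula if and only if neither parameter decreases from parent to child.

The construction uses the correspondence between complete Bernstein functions and self-maps of the upper half-plane. We assign to each $\theta$ a domain that shrinks as $\theta$ grows, and arrange that increasing $\eta$ maps every one of these domains into itself. Generating such maps by differential equations is Loewner's method; see Gumenyuk, Hasebe and Pérez (2022) for Bernstein functions, and Lemma 2 of Hua (2026) for an autonomous version. From Hua we also take the idea of composing one function for each tail, and the hyperbolic function used for $\eta\le0$.

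Sections 1.1 and 1.2 fix terminology. Section 2 defines the family, Section 3 gives its bivariate properties, Section 4 treats nesting, and Section 5 concludes. The proofs are in the appendices.

### 1.1 Full-range tail dependence

Let $C$ be a bivariate copula with survival copula $\widehat C$. The tail orders $\kappa_L$ and $\kappa_U$ are the indices of regular variation of $C(u,u)$ and $\widehat C(u,u)$ at zero (Hua and Joe, 2011). The coefficients $\lambda_L$ and $\lambda_U$ are the limits of $C(u,u)/u$ and $\widehat C(u,u)/u$. As for FRA1, *full range* means that every $\kappa\in[1,2]$ and every $\lambda\in[0,1)$ occurs. A tail of $C'$ is *at least as strong* as that of $C$ if $\kappa'\le\kappa$ and $\lambda'\ge\lambda$.

### 1.2 Archimedean copulas and nesting

A completely monotone generator is a function $\psi(t)=\mathbb E e^{-tV}$ with $V>0$. With $\phi=\psi^{-1}$, it defines the copula $\psi(\phi(u_1)+\dots+\phi(u_d))$ in every dimension. A Bernstein function is a nonnegative function with a completely monotone derivative. We write $\mathcal{CBF}$ for the subclass of complete Bernstein functions.

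A *tree* is rooted, has leaves $1,\dots,d$, and has at least two children at each internal node. Attach a generator to every internal node. Give leaf $i$ the value $u_i$, and give each internal node its Archimedean copula evaluated at the values of its children. The value at the root is the *nested function*.

We use three known facts.

- **(S1)** A function $f:(0,\infty)\to(0,\infty)$ with $f(0+)=0$ belongs to $\mathcal{CBF}$ if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into itself (Schilling, Song and Vondraček, 2012, Theorem 6.2).
- **(S2)** If $f$ is a Bernstein function, then $e^{-f}$ is completely monotone (ibid., Theorem 3.7).
- **(S3)** If all generators are completely monotone and $\phi_v\circ\psi_w$ is a Bernstein function for every internal child $w$ of every node $v$, then the nested function is a copula (Joe, 1997, Section 4.2; McNeil, 2008).

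## 2. The NFR copula

### 2.1 The Archimedean generator

For $0\le p\le1$, put $s=1-p^2$ and $c=s^2/4$. For real $\ell$, define
$$
y=\frac{s\tanh(p\ell)}{4p},\qquad b=\frac{2y}{1+\sqrt{1+4y^2}},\qquad B_p(\ell)=\frac{\operatorname{artanh}(pcb)}{p}. \tag{1}
$$
Formulas at $p=0$ are read as limits, so there $y=\ell/4$ and $B_0=b/4$. Note that $B_1=0$. For $x>0$, let
$$
Z_\theta(x)=\begin{cases}\log\sinh x+B_{-\theta}(\log\sinh x),&-1\le\theta\le0,\\[1mm] \dfrac{Z_0((1-\theta)x)}{1-\theta},&0<\theta<1,\end{cases} \tag{2}
$$
$$
\Lambda_\eta(x)=\begin{cases}\dfrac{e^{-2\eta}\sinh^2(\eta x)}{2\eta^2},&-1\le\eta<0,\\[3mm] \dfrac{(1-\eta)x^2}{1+\sqrt{1+\eta^2x^2/4}},&0\le\eta<1.\end{cases} \tag{3}
$$
These are increasing bijections from $(0,\infty)$ onto $\mathbb R$ and $(0,\infty)$, respectively, and they depend continuously on their parameters. For $\gamma=(\eta,\theta)\in[-1,1)^2$, set
$$
\psi_\gamma(t)=\exp\left\{-\Lambda_\eta\left(Z_\theta^{-1}(\tfrac12\log t)\right)\right\},\qquad
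\phi_\gamma(u)=\exp\left\{2Z_\theta\left(\Lambda_\eta^{-1}(-\log u)\right)\right\}. \tag{4}
$$
The NFR copula is $C_\gamma(u,v)=\psi_\gamma(\phi_\gamma(u)+\phi_\gamma(v))$. We write $\gamma\le\gamma'$ if $\eta\le\eta'$ and $\theta\le\theta'$.

**Proposition 1.** *Every $\psi_\gamma$ is a completely monotone generator, and $C_{(-1,-1)}$ is the independence copula. Moreover,*
$$
\phi_\gamma\circ\psi_{\gamma'}\in\mathcal{CBF}\qquad\text{whenever }\gamma\le\gamma'.
$$

This is the central result, and Appendix A is devoted to its proof.

### 2.2 Closed-form status of the NFR copula

The function $\Lambda_\eta$ can be inverted directly. Inverting $Z_\theta$ amounts to taking the middle root of a cubic with three real roots, which is given by a trigonometric formula. Appendix B gives both inverses. Hence $\psi_\gamma$, $\phi_\gamma$ and all their derivatives are elementary. Table 1 compares the two families.

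*Table 1. The FRA1 and NFR copulas.*

| Property | FRA1 | NFR |
|---|---|---|
| CDF, density, $h$-function, Blomqvist's beta | Closed form | Closed form |
| Inverse $h$-function | Root finding | Root finding |
| Kendall's tau, Spearman's rho | Integrals | Integrals |
| Full range in both tails | Yes | Yes |
| Ordered by concordance | No (Proposition 6) | Yes (Proposition 3) |
| Nestable whenever the tails are ordered | No (Proposition 6) | Yes (Proposition 5) |

## 3. Dependence properties

The parameters have the same meaning as in Proposition 2 of Hua (2026).

**Proposition 2.** *The NFR copula satisfies*
$$
\kappa_U=\max\{1-\theta,1\},\qquad\lambda_U=\max\{2-2^{1-\theta},0\},
$$
$$
\kappa_L=\max\{2^{-\eta},1\},\qquad\lambda_L=\begin{cases}0,&\eta\le0,\\2^{-(1-\eta)/\eta},&\eta>0.\end{cases}
$$

The proof is in Appendix C. In particular, $\gamma\le\gamma'$ holds exactly when both tails of $C_{\gamma'}$ are at least as strong as those of $C_\gamma$. Within this family, the tails also determine the order of the whole copulas.

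**Proposition 3.** *We have $C_\gamma\le C_{\gamma'}$ on $[0,1]^2$ if and only if $\gamma\le\gamma'$. Kendall's tau and Spearman's rho of $C_\gamma$ are strictly increasing in each parameter.*

Appendix D proves this proposition and those of the next section.

## 4. Full-range tail dependence for nested copulas

We first record a restriction that applies to all completely monotone generators. It follows from the sign of the trivariate density, and it does not assume the sufficient condition (S3).

**Proposition 4.** *Let $C_0$ and $C_1$ have completely monotone generators $\psi_0$ and $\psi_1$. Suppose that $C_0(C_1(u_1,u_2),u_3)$ is a copula.*

*(a) If $-\log\psi_0(t)=o(t)$ as $t\to\infty$, then $C_0\le C_1$.*

*(b) If the tail orders and coefficients of both copulas exist, then both tails of $C_1$ are at least as strong as those of $C_0$.*

For the NFR family, this unavoidable restriction is the only one.

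**Proposition 5.** *Fix a tree.*

*(a) Attach an NFR generator $\psi_{\gamma_v}$ to each internal node $v$. The nested function is a copula if and only if $\gamma_v\le\gamma_w$ whenever $w$ is an internal child of $v$. In that case its CDF and density are elementary, and its $(i,j)$ margin is $C_{\gamma_v}$, where $v$ is the last common ancestor of $i$ and $j$.*

*(b) Let $C$ be any nested Archimedean copula on this tree with completely monotone generators. Suppose that its pairwise tail orders and coefficients exist and that the coefficients are below one. Then some nested NFR copula on the same tree has the same $\kappa_L,\lambda_L,\kappa_U,\lambda_U$ as $C$ for every pair of variables.*

Thus the admissible parameters of a nested NFR model are described by linear inequalities, and the tails of every pair can be read from Proposition 2. General formulas for nested densities in terms of generator derivatives are given by Hofert and Pham (2013).

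Propositions 3 and 5(a) both fail for the FRA1 copula, which we denote by $C^F_{\eta,\theta}$.

**Proposition 6.** *Fix $\eta\in[-1,1)$ and let $u_p=e^{-1/p}$. Then*
$$
\lim_{p\downarrow0}\frac{\widehat C^F_{\eta,-p}(u_p,u_p)}{\widehat C^F_{\eta,0}(u_p,u_p)}=\frac{\cosh1}{\sinh^21}=1.117\ldots
$$
*Consequently, $C^F_{\eta,-p}\le C^F_{\eta,0}$ fails for all sufficiently small $p>0$. If also $\eta>-1$, then $C^F_{\eta,-p}(C^F_{\eta,0}(u_1,u_2),u_3)$ is not a copula for these $p$.*

## 5. Concluding remarks

Full range in both tails and a closed-form density are compatible with the concordance order and with nesting. A single two-parameter family covers all patterns of pairwise tail orders, and of coefficients below one, that nested completely monotone generators can produce.

Some limitations of FRA1 remain. The formulas change at $\eta=0$ and $\theta=0$, and we make no claim about the regularity of the likelihood there. We obtain neither reflection symmetry nor a closed-form inverse $h$-function. The results are theoretical, and we have not compared the fit of the two families on data.

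## Appendix A. Proof of Proposition 1

Let $\mathcal Q$ be the closed first quadrant. A product of two elements of $\mathcal Q$ has nonnegative imaginary part. Put
$$
S=\{|\operatorname{Im}\ell|<\pi/2\},\qquad S_1=\overline S\cap\mathcal Q,\qquad H=\{x\in S:\operatorname{Re}x>0\},
$$
and let $H^+$ be the part of $H$ above the real axis. The map $\ell=\log\sinh x$ takes $H$ conformally onto $S$ and preserves the sign of the imaginary part.

We use the maximum principle in the following form. A bounded harmonic function on a strip or half-strip is nonnegative if its boundary values are nonnegative outside a finite set.

The expansion $\tanh w/w=\sum_{n\ge1}8/(4w^2+(2n-1)^2\pi^2)$ shows that $\operatorname{Im}(\tanh w/w)<0$ in the open first quadrant. If $|\operatorname{Im}w|\le p\pi/2$ with $p<1$, its $n$th denominator has modulus at least $s(2n-1)^2\pi^2$. This gives the first two bounds in
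$$
\left|\frac{\tanh w}{w}\right|\le\frac1s,\qquad\tan\frac{p\pi}2\le\frac{p\pi}{2s},\qquad\cos\frac{p\pi}2\ge\frac{\pi s}4. \tag{5}
$$
The third follows from the product for the cosine, since $\prod_{n\ge2}(1-(2n-1)^{-2})=\pi/4$.

Throughout, $k=pc$, $\ell=\xi+i\beta$ and $\sigma=\operatorname{Im}b$. Note that $k\le p(1-p^2)/4<1/10$.

**Lemma 1.** *For $0\le p<1$, the functions $b$ and $B_p$ are odd, real on $\mathbb R$, and holomorphic near $\overline S$. On $\overline S$ the following hold.*

*(a) $|b|<1$ and $|\sigma|<1/2$. Moreover, $b\in\mathcal Q$ on $S_1$, and $\operatorname{Im}B_p\ge0$ when $\beta\ge0$.*

*(b) $\operatorname{Im}B_p'\le0$ on $S_1$.*

*(c) $|B_p'(\ell)|\le\dfrac{3}{5(1+\xi^2)}$.*

*Proof.* (a) Since $|\operatorname{Im}\tanh(p\ell)|\le\tan(p\pi/2)$, (5) gives $|\operatorname{Im}y|\le\pi/8<2/5$. The formula for $b$ in (1) inverts the conformal map $y=b/(1-b^2)$ from the unit disc onto the plane slit along $\pm i[1/2,\infty)$. Hence $b$ and $B_p$ are holomorphic and $|b|<1$. Also,
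$$
\operatorname{Re}y=\frac{(1-|b|^2)\operatorname{Re}b}{|1-b^2|^2},\qquad\operatorname{Im}y=\frac{(1+|b|^2)\sigma}{|1-b^2|^2}.
$$
So $b$ lies in the same quadrant as $y$, and hence as $\ell$. The sign of $\operatorname{Im}B_p$ follows, because $\operatorname{artanh}$ preserves the sign of the imaginary part. Finally,
$$
|1-b^2|^2=(1-|b|^2)^2+4\sigma^2\le(1+\sigma^2)^2.
$$
Thus $|\sigma|/(1+\sigma^2)\le|\operatorname{Im}y|<2/5$, which forces $|\sigma|<1/2$.

(b) Put $M=\sqrt{1+4y^2}\cosh(p\ell)$ and $\mu=(1+p^2)/(2p)\ge1$. Differentiating (1), and using $\sqrt{1+4y^2}=(1+b^2)/(1-b^2)$, gives
$$
\frac{s^3}{8B_p'(\ell)}=M\left\{(1-k^2)M+(1+k^2)\cosh(p\ell)\right\},\qquad M^2=1+\mu^2\sinh^2(p\ell). \tag{6}
$$
On $S_1$, both factors defining $M$ have argument in $[0,\pi/2)$. Also $\operatorname{Im}M^2\ge0$, because $\sinh(p\ell)\in\mathcal Q$. Hence $M\in\mathcal Q$. The expression in braces then lies in $\mathcal Q$ too, which proves (b).

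(c) By symmetry, take $\ell\in S_1$. Both summands in braces lie in $\mathcal Q$, so $|B_p'|\le s^3/(8(1-k^2)|M|^2)$. Let $A=\mu^2\sinh^2(p\xi)$ and $D=1-\mu^2\sin^2(p\beta)$. Since $D\le\cos^2(p\beta)$,
$$
|M|^4=(D-A)^2+4A\cos^2(p\beta)\ge(A+D)^2.
$$
Here $A\ge\xi^2/4$, and (5) gives
$$
D=\cos^2(p\beta)\left(1-\frac{s^2\tan^2(p\beta)}{4p^2}\right)\ge\frac{\pi^2}{16}\left(1-\frac{\pi^2}{16}\right)s^2>0.23s^2.
$$
Therefore $|M|^2\ge0.23s^2(1+\xi^2)$. The claim follows from $1/(8\cdot0.99\cdot0.23)<3/5$. $\square$

Parts (b) and (c), and the sign of $\operatorname{Im}B_p$, hold trivially for $p=1$.

**Lemma 2.** *If $0\le\beta\le\pi/2$, then $\operatorname{Im}B_p(\ell)$ is nonincreasing in $p\in[0,1]$.*

*Proof.* By symmetry and continuity in $p$, we may take $\ell\in S_1$ and $0<p<1$.

Let $N(w)=(w\coth w)'$. This function is odd, bounded and holomorphic on $\overline S$, and nonnegative on $[0,\infty)$. For real $r$,
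$$
N(r+i\pi/2)=\tanh r+\frac{r+i\pi/2}{\cosh^2r}.
$$
The maximum principle on the strip $0<\operatorname{Im}w<\pi/2$ gives $0\le\operatorname{Im}N(w)\le\operatorname{Im}w$. On $S_1$ it gives $\operatorname{Re}N\ge0$, since $\operatorname{Re}N$ vanishes on the imaginary axis. By Lemma 1(a), $bN(p\ell)/p$ therefore has nonnegative imaginary part and real part at least $-\pi/4$. Thus
$$
1+bN(p\ell)/p\in\mathcal Q. \tag{7}
$$

Put $\omega=2p/s$, so that $-\partial_pc=2\omega c$. Differentiating $b^{-1}-b=(4p/s)\coth(p\ell)$ gives
$$
-\partial_pb=\frac{\omega b}{1+b^2}\left(1-b^2+\frac{2bN(p\ell)}p\right).
$$
Since $B_p=\sum_{n\ge0}p^{2n}(cb)^{2n+1}/(2n+1)$, we obtain
$$
-\partial_pB_p=\frac{\omega cb}{1-k^2b^2}+\frac{2\omega cb}{(1+b^2)(1-k^2b^2)}\left(1+\frac{bN(p\ell)}p\right)-\sum_{n\ge1}\frac{2n}{2n+1}p^{2n-1}(cb)^{2n+1}.
$$

The first term has imaginary part
$$
\frac{\omega c\sigma(1+k^2|b|^2)}{|1-k^2b^2|^2}\ge\frac{\omega c\sigma}{1+k^2}.
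$$
The second has nonnegative imaginary part, by (7) and
$$
\frac{(1+k^2)b}{(1+b^2)(1-k^2b^2)}=\frac b{1+b^2}+\frac{k^2b}{1-k^2b^2}\in\mathcal Q.
$$
For the series, use $|\operatorname{Im}b^{2n+1}|\le(2n+1)\sigma$. Its imaginary part is at most
$$
\frac{2pc^3\sigma}{(1-k^2)^2}\le\frac{\omega c\sigma}{15},
$$
because $2p\le\omega$ and $c\le1/4$. Hence $\operatorname{Im}(-\partial_pB_p)\ge0$. $\square$

By Lemma 1, formula (2) defines $Z_\theta$ holomorphically on $H$.

**Lemma 3.** *For every $\theta\in[-1,1)$ and $x\in H^+$, we have $xZ_\theta'(x)\in\mathcal Q$.*

*Proof.* By (2), it suffices to take $\theta=-p\le0$. Then $xZ_\theta'(x)=x\coth x\,(1+B_p'(\ell))$, with $\ell=\log\sinh x$. The function
$$
\alpha(x)=\arg(x\coth x)+\arg(1+B_p'(\ell))
$$
is bounded and harmonic on $H^+$, and it vanishes on the real axis. We show that $0\le\alpha\le\pi/2$ on the other two sides.

If $x=iv$ with $0<v<\pi/2$, then $x\coth x=v\cot v>0$, $\xi<0$ and $\beta=\pi/2$. Lemma 1 and symmetry give $\operatorname{Im}B_p'\ge0$ and $|B_p'|<1$. So $0\le\alpha\le\pi/2$.

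If $x=r+i\pi/2$ with $r>0$, then $x\coth x=x\tanh r$, $\xi=\log\cosh r$ and $\beta=\pi/2$. By Lemma 1(b),
$$
\arcsin\frac{\pi}{2|x|}-\arcsin|B_p'(\ell)|\le\alpha(x)\le\frac\pi2.
$$
Since $r\le\xi+\log2$, we have $(2|x|/\pi)^2\le2(1+\xi^2)$. Lemma 1(c) gives $2|x||B_p'|/\pi\le3\sqrt2/5<1$, so $\alpha\ge0$. The maximum principle finishes the proof. $\square$

**Lemma 4.** *For $x\in H^+$, the number $\operatorname{Im}Z_\theta(x)$ is positive and nondecreasing in $\theta$. Consequently, the sets*
$$
D_\theta=\{x\in H:|\operatorname{Im}Z_\theta(x)|<\pi/2\}
$$
*decrease with $\theta$. Moreover, $Z_\theta$ maps $D_\theta$ conformally onto $S$.*

*Proof.* For $\theta\le0$, positivity and monotonicity follow from Lemmas 1 and 2. For $\theta>0$ and $a=1-\theta$,
$$
\partial_\theta\operatorname{Im}Z_\theta(x)=a^{-2}F(ax),\qquad F(x)=\operatorname{Im}\{Z_0(x)-xZ_0'(x)\}.
$$
We prove that $F\ge0$ on $H^+$. The function $F$ is harmonic and vanishes on the real axis. It is bounded by Lemma 1(c), since $\xi=\operatorname{Re}x+O(1)$ for large $x$. On $x=iv$,
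$$
F=\frac\pi2+\operatorname{Im}B_0-v\cot v\,\operatorname{Im}B_0'\ge\frac\pi2-\frac35>0.
$$

On $x=r+i\pi/2$, put $T=\tanh r$. Here $x-\ell=r-\xi\ge0$, $\operatorname{Im}B_0'\le0$ and $\operatorname{Im}B_0\ge0$. Therefore
$$
F\ge\frac\pi2(1-T)+T\operatorname{Im}(B_0-\ell B_0'),\qquad B_0-\ell B_0'=\frac{b^3}{2(1+b^2)}. \tag{8}
$$
If $\xi\ge1$, then $\arg b\le\arg\ell\le\arctan(\pi/2)<\pi/3$. The last expression in (8) has argument between $\arg b$ and $3\arg b$, so $F\ge0$.

If $\xi<1$, then $1-T\ge(1-T^2)/2=e^{-2\xi}/2$, so $\frac\pi2(1-T)>1/10$. Using $|1+b^2|\ge1-\sigma^2\ge1-|b|^2$, we also get
$$
\operatorname{Im}\frac{b^3}{2(1+b^2)}=\frac\sigma2\left(1-\frac{1-|b|^2}{|1+b^2|^2}\right)\ge-\frac{\sigma^3}{2(1-\sigma^2)}\ge-\frac1{12}.
$$
Again $F\ge0$. The maximum principle now gives the monotonicity for all $\theta$.

For the last assertion, let $f(\ell)=\ell+B_p(\ell)$. Lemma 1(c) gives $|f(\ell)-f(\ell')|\ge\frac25|\ell-\ell'|$ on $\overline S$, so $f$ is injective and $f(\overline S)$ is closed. By Lemma 1(a), $f(\partial S)$ misses $S$. Thus $f(S)\cap S$ is open and closed in $S$. It contains $0$, so it equals $S$. This settles $\theta\le0$.

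For $\theta>0$, the map $Z_\theta$ is injective because $Z_0$ is. Also,
$$
|\operatorname{Im}Z_0(w)|\ge|\arg\sinh w|\ge|\operatorname{Im}w|,\qquad w\in H.
$$
So for every $z\in S$, the point $Z_0^{-1}(az)/a$ lies in $H$, and $Z_\theta$ maps it to $z$. $\square$

**Lemma 5.** *If $\eta\le\eta'$, then $g=\Lambda_\eta^{-1}\circ\Lambda_{\eta'}$ extends to a holomorphic self-map of $H$. It satisfies $g(H^+)\subset H^+$ and $g(D_\theta)\subset D_\theta$ for every $\theta$.*

*Proof.* Let $v_\tau(x)=-\partial_\tau\Lambda_\tau(x)/(x\Lambda_\tau'(x))$. From (3),
$$
v_\tau(x)=\begin{cases}\dfrac1p\left(1-(1-p)\dfrac{\tanh(px)}{px}\right),&\tau=-p<0,\\[3mm]\dfrac{R-1+\tau}{\tau(1-\tau)(R+1)},\quad R=\sqrt{1+\tau^2x^2/4},&\tau>0.\end{cases}
$$
We claim that $v_\tau\in\mathcal Q$ on $H^+$. For $-1<\tau<0$, this follows from (5) and the sign of $\operatorname{Im}(\tanh w/w)$, while $v_{-1}=1$. For $\tau>0$, we have $R\in\mathcal Q$ and
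$$
\operatorname{Re}R\ge\sqrt{\operatorname{Re}(R^2)}\ge\sqrt{1-\tau^2\pi^2/16}\ge1-\tau.
$$
So $R-1+\tau\in\mathcal Q$, and its argument is at least that of $R+1$. This proves the claim.

At $\tau=0$, the function $v_\tau$ has the one-sided limits $1$ and $1/2$. It is bounded for $\tau\in[\eta,\eta']$ and $x$ in a bounded subset of $H$. Given $x_0\in H$, solve
$$
\frac{dx}{d\tau}=x\,v_\tau(x),\qquad x(\eta')=x_0,
$$
backwards in $\tau$, restarting at $\tau=0$ if necessary.

Real solutions stay real, so by uniqueness a solution starting in $H^+$ cannot reach the real axis. As $\tau$ decreases, neither its modulus nor its argument increases, because $d\log x/d\tau\in\mathcal Q$. It stays away from zero because $v_\tau$ is bounded. Hence it remains in a compact subset of $H$ and exists down to $\tau=\eta$. The same holds for real and conjugate starting points.

The map $x_0\mapsto x(\eta)$ is holomorphic. It equals $g$ on $(0,\infty)$, because $\Lambda_\tau(x(\tau))$ is constant. Finally, Lemma 3 gives, on $H^+$,
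$$
\frac d{d\tau}\operatorname{Im}Z_\theta(x(\tau))=\operatorname{Im}\{xZ_\theta'(x)\,v_\tau(x)\}\ge0.
$$
Thus $0<\operatorname{Im}Z_\theta(g(x_0))\le\operatorname{Im}Z_\theta(x_0)$, and $g$ preserves $D_\theta$. $\square$

*Proof of Proposition 1.* For $\gamma\le\gamma'$, equation (4) gives
$$
\phi_\gamma(\psi_{\gamma'}(t))=\exp\left\{2Z_\theta\left(g\left(Z_{\theta'}^{-1}(\tfrac12\log t)\right)\right)\right\}.
$$
By Lemmas 4 and 5, the right side is a composition of holomorphic maps
$$
\mathbb C\setminus(-\infty,0]\to S\to D_{\theta'}\subset D_\theta\to D_\theta\to S\to\mathbb C\setminus(-\infty,0].
$$
Each preserves the sign of the imaginary part. The composition is positive on $(0,\infty)$ and vanishes at $0+$, so it belongs to $\mathcal{CBF}$ by (S1).

Finally, $\psi_{(-1,-1)}(t)=\exp(-e^2t/2)$, which generates independence. Taking $\gamma=(-1,-1)$ shows that $-\log\psi_{\gamma'}\in\mathcal{CBF}$ for every $\gamma'$. By (S2), $\psi_{\gamma'}$ is completely monotone. By (4), it decreases from $1$ to $0$. $\square$

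## Appendix B. Details of the closed-form expressions

Solving (3) gives
$$
\Lambda_\eta^{-1}(w)=\begin{cases}|\eta|^{-1}\operatorname{arsinh}\left(|\eta|e^\eta\sqrt{2w}\right),&\eta<0,\\[2mm]\left(\dfrac{2w}{1-\eta}+\dfrac{\eta^2w^2}{4(1-\eta)^2}\right)^{1/2},&\eta\ge0.\end{cases}
$$
Also $Z_{-1}^{-1}(z)=\operatorname{arsinh}(e^z)$, and $Z_\theta^{-1}(z)=Z_0^{-1}((1-\theta)z)/(1-\theta)$ for $\theta>0$.

Now let $\theta=-p$ with $0\le p<1$, and put $\zeta=\tanh(pz)/p$. The addition formula for $\tanh$ turns $z=\ell+B_p(\ell)$ into
$$
cb^3-(1-p^2s)\zeta b^2-(c+4/s)b+\zeta=0.
$$
At $b=\pm1$, the left side equals $p^2s\zeta\mp4/s$, and $|p^2s\zeta|<1$. So there is one root in each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$, and $b$ is the middle one. Put
$$
A=\frac{(1-p^2s)\zeta}{3c},\qquad P=1+\frac4{sc},\qquad r=\sqrt{A^2+P/3}.
$$
Viète's formula gives
$$
b=A+2r\sin\left(\frac13\arcsin\frac{\zeta/c-2A^3-PA}{2r^3}\right),
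$$
and then
$$
Z_{-p}^{-1}(z)=\operatorname{arsinh}\left(\exp\left\{z-\frac{\operatorname{artanh}(pcb)}p\right\}\right).
$$

With $t_1=\phi_\gamma(u)$ and $t_2=\phi_\gamma(v)$, the density, the $h$-function and Blomqvist's beta are, respectively,
$$
\frac{\psi_\gamma''(t_1+t_2)}{\psi_\gamma'(t_1)\psi_\gamma'(t_2)},\qquad\frac{\psi_\gamma'(t_1+t_2)}{\psi_\gamma'(t_2)},\qquad4\psi_\gamma(2\phi_\gamma(1/2))-1.
$$

## Appendix C. Proof of Proposition 2

Write $z=\frac12\log t$, $\delta=\frac12\log2$ and $X=Z_\theta^{-1}$.

*Part I: Lower tail.* Put $L=\Lambda_\eta\circ X$. If $u=e^{-L(z)}$, then $C_\gamma(u,u)=e^{-L(z+\delta)}$. Lemma 1(c) gives $Z_\theta'(x)\to1$ as $x\to\infty$. Hence $X'(z)\to1$ and $X(z+\delta)-X(z)\to\delta$.

The derivative $\Lambda_\eta'(x)$ is a multiple of $\sinh(2|\eta|x)$ for $\eta<0$. It equals $x$ for $\eta=0$, and it tends to $2(1-\eta)/\eta$ for $\eta>0$. Therefore
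$$
\frac{d\log C_\gamma(u,u)}{d\log u}=\frac{L'(z+\delta)}{L'(z)}\longrightarrow\max\{2^{-\eta},1\},
$$
which implies regular variation with this index. Furthermore, $-\log(C_\gamma(u,u)/u)=L(z+\delta)-L(z)$. This tends to $\infty$ for $\eta\le0$, and to $(1-\eta)\eta^{-1}\log2$ for $\eta>0$.

*Part II: Upper tail.* Put $q=1-\psi_\gamma$ and $u=q(t)$. Then
$$
\widehat C_\gamma(u,u)/u=2-q(2t)/q(t). \tag{9}
$$
By (3), as $t\downarrow0$ we have $q=K\sinh^2X\,(1+O(X^2))$ for some $K>0$.

If $\theta=-1$, then $X=\operatorname{arsinh}\sqrt t$. Since $\Lambda_\eta$ is even and analytic near zero, $\psi_\gamma$ is analytic at zero. Complete monotonicity gives $q=q_1t-q_2t^2+O(t^3)$ with $q_1,q_2>0$. So $\kappa_U=2$ and $\lambda_U=0$.

If $\theta=-p\in(-1,0]$, let $\ell_1$ and $\ell_2$ be the values of $\log\sinh X$ at $t$ and $2t$. Then
$$
\ell_2-\ell_1=\delta-\{B_p(\ell_2)-B_p(\ell_1)\}\longrightarrow\delta.
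$$
Since $q(t)=Ke^{2\ell_1}(1+O(t))$ and $q(t)\asymp t$, equation (9) becomes
$$
\widehat C_\gamma(u,u)/u=(4+o(1))\int_{\ell_1}^{\ell_2}B_p'(\ell)\,d\ell+O(u).
$$
By (6), as $\ell\to-\infty$, $B_p'(\ell)$ is asymptotic to a positive multiple of $e^{2p\ell}$ if $p>0$, and to $1/(2\ell^2)$ if $p=0$. Thus $\widehat C_\gamma(u,u)$ is asymptotic to a positive multiple of $u^{1+p}$ or of $u/\log^2u$, respectively. In both cases $\kappa_U=1-\theta$ and $\lambda_U=0$.

If $\theta>0$, use $Z_0(x)=\log x-\frac14+o(1)$ as $x\downarrow0$. It shows that $q(t)$ is asymptotic to a positive multiple of $t^{1-\theta}$. Equation (9) gives $\lambda_U=2-2^{1-\theta}$ and $\kappa_U=1$. $\square$

## Appendix D. Additional proofs

*Proof of Proposition 3.* If $\gamma\le\gamma'$, then $\phi_\gamma\circ\psi_{\gamma'}$ is concave by Proposition 1 and vanishes at zero. It is therefore subadditive, which is equivalent to $C_\gamma\le C_{\gamma'}$. Conversely, the pointwise order implies the order of both tails, and Proposition 2 gives $\gamma\le\gamma'$.

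By Proposition 2, distinct parameters give distinct copulas. So if $\gamma\le\gamma'$ and $\gamma\ne\gamma'$, the continuous function $\Delta=C_{\gamma'}-C_\gamma$ is nonnegative and not identically zero. Spearman's rho increases by $12\iint\Delta\,du\,dv$, and Kendall's tau increases by $4\int\Delta\,d(C_\gamma+C_{\gamma'})$. Both amounts are positive, since the densities are positive. $\square$

*Proof of Proposition 4.* Let $f=\phi_0\circ\psi_1$. Nonnegativity of the trivariate density means that the mixed third derivative of $\psi_0(f(t_1+t_2)+t_3)$ is nonpositive. That is,
$$
f''(t)\le\rho(f(t)+t_3)\,f'(t)^2\quad(t,t_3>0),\qquad\rho=-\psi_0'''/\psi_0''.
$$
Write $\psi_0(t)=\mathbb Ee^{-tV}$, and let $v_0$ be the essential infimum of $V$. As $t\to\infty$, both $\rho(t)=\mathbb E[V^3e^{-tV}]/\mathbb E[V^2e^{-tV}]$ and $-t^{-1}\log\psi_0(t)$ tend to $v_0$. Letting $t_3\to\infty$ gives
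$$
f''\le v_0(f')^2.
$$

If $v_0=0$, then $f$ is concave, hence subadditive, and $C_0\le C_1$. This proves (a), and also (b) in this case.

Suppose $v_0>0$. Then $C_0$ has $\kappa_L=2$ and $\lambda_L=0$. Log-convexity of $\psi_1$ gives $C_1(u,v)\ge uv$, so the lower tails are ordered.

For the upper tails, note that $1-e^{-v_0f}$ is concave and vanishes at zero. Its subadditivity gives $f(2t)\le2f(t)+O(f(t)^2)$ as $t\downarrow0$. Put $u=1-\psi_1(t)=1-\psi_0(f(t))$. Convexity of $\psi_0$ gives $f(t)=O(u)$ and $|\psi_0'(2f(t))|\le u/f(t)$. Hence
$$
\widehat C_1(u,u)-\widehat C_0(u,u)=\psi_0(f(2t))-\psi_0(2f(t))\ge-O(u^2).
$$
Since $\widehat C_1(u,u)\ge u^2$, this orders both $\kappa_U$ and $\lambda_U$. $\square$

*Proof of Proposition 5.* (a) Sufficiency follows from Proposition 1 and (S3). For necessity, let $w$ be an internal child of $v$. Choose two leaves whose last common ancestor is $w$, and a third leaf in another branch of $v$. Their margin is $C_{\gamma_v}(C_{\gamma_w}(u_1,u_2),u_3)$. Propositions 4(b) and 2 give $\gamma_v\le\gamma_w$.

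The bivariate margins are obtained by setting the other arguments to one. By Appendix B, the CDF is elementary. It is smooth on the open unit cube, which has probability one, so its mixed derivative is an elementary density.

(b) The bivariate copula at each internal node $v$ is a margin of $C$ and dominates the independence copula. Its tail orders therefore lie in $[1,2]$. By Proposition 2, exactly one $\gamma_v$ matches its tail orders and coefficients. Applying Proposition 4(b) to the trivariate margins used above shows that these parameters do not decrease from parent to child. Part (a) now supplies the required copula. $\square$

*Proof of Proposition 6.* For $0\le p\le1$, the definitions in Proposition 1 of Hua (2026) express the FRA1 generator at $(\eta,-p)$ as $G_\eta(J_p(t))$. Here $1-G_\eta(w)=w+O(w^2)$ as $w\downarrow0$, and
$$
J_p(t)=\frac1{\cosh\nu_p(x)-\cosh\nu_p(0)},\qquad x=\operatorname{arcosh}(1+1/t),
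$$
$$
\nu_p(x)=\frac{\operatorname{arcosh}(\cosh(px)+p^2)}p,\qquad\nu_0(x)=\sqrt{x^2+2}.
$$
We have $0\le\nu_p'\le1$ and $0\le\nu_p(x)-x\le\sqrt2$. So, uniformly in $p$,
$$
1-G_\eta(J_p(t))=2e^{-\nu_p(x)}(1+O(t)).
$$
Doubling $t$ decreases $x$ by $\log2+O(t)$. Identity (9), which holds for any generator, gives
$$
\frac{\widehat C^F_{\eta,-p}(u,u)}u=2-2\exp\left\{-\int_{x-\log2}^x(1-\nu_p'(r))\,dr\right\}+O(t). \tag{10}
$$

Take $u=u_p$. For both $\theta=-p$ and $\theta=0$, we have $t\asymp e^{-1/p}$ and $x=1/p+O(1)$. Since
$$
\nu_p'(r)=\frac{\sinh(pr)}{\sqrt{\sinh^2(pr)+2p^2\cosh(pr)+p^4}},
$$
we have, uniformly on the intervals of integration,
$$
1-\nu_p'(r)\sim p^2\frac{\cosh1}{\sinh^21},\qquad1-\nu_0'(r)\sim p^2.
$$
Substitution in (10) proves the limit, and hence the failure of the concordance order.

Finally, $J_p$ grows linearly at infinity, while $-\log G_\eta(w)=o(w)$ for $\eta>-1$. The last assertion therefore follows from Proposition 4(a). $\square$
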